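# A logarithmic term in Sauer's lemma for three-valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N(n,k,d)$ be the largest size of a family of functions $\{1,\dots,n\}\to\{1,\dots,k\}$ of Natarajan dimension at most $d$. Fischer and Matoušek proved that $N(n,3,1)=3n$, which is within 1 of the upper bound of Haussler and Long. We study how far this tight case extends. In dimension two we show that
$$N(n,3,2)=\tfrac92n^2-3n\log_2 n+O(n),$$
and for every fixed $d\ge2$ that $N(n,3,d)=3^d\binom nd-\Theta(n^{d-1}\log n)$. For four values we prove $N(n,4,1)=5n-1$. For all fixed $k\ge4$ and $d\ge1$, the leading coefficient of the Haussler–Long bound is not attained.

## 1 Introduction

We write $[k]$ for $\{1,\dots,k\}$ and call a two-element set of values a *pair*. A family $\mathcal F$ of functions $X\to[k]$ *2-shatters* a set $A\subseteq X$ if there are pairs $V_x$, $x\in A$, such that every element of $\prod_{x\in A}V_x$ is the restriction of a member of $\mathcal F$. The largest size of a 2-shattered set is the *Natarajan dimension* of $\mathcal F$ [9], called simply the dimension below. Let $N(n,k,d)$ be the maximum size of a family of dimension at most $d$ with $|X|=n$.

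For $k=2$ this is the Vapnik–Chervonenkis dimension, and Sauer's lemma [10, 11, 12] gives $N(n,2,d)=\sum_{i\le d}\binom ni$. Haussler and Long [6] extended the upper bound to all $k$:
$$N(n,k,d)\le\sum_{i=0}^d\binom k2^i\binom ni .\tag{1}$$
Fischer and Matoušek [4] gave lower bounds for large $k$. They also found one case with $k>2$ in which (1) is essentially exact, namely $N(n,3,1)=3n$.

Their question about $n=3$, $d=1$ and large $k$ was taken up in [2] and [3]. At the other end of the range of $d$, a covering theorem of Kuang and Wang [8] amounts to $3^n-N(n,3,n-1)=\Theta((3/2)^n)$. Hanneke, Meng, Moran and Shaeiri [5] obtained an exact Sauer lemma for the related DS dimension, which does not determine $N(n,k,d)$.

For three values and fixed $d\ge2$, the functions that differ from a given constant in at most $d$ places show that $N(n,3,d)\ge2^d\binom nd$. A product of $d$ Fischer–Matoušek families has about $(3n/d)^d$ members. Thus for $d=2$ these results place the maximum between about $\frac94n^2$ and $\frac92n^2$, and we know of no better published bounds.

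In this note we combine Fischer–Matoušek families along a binary tree. For three values and fixed $d\ge2$ this attains the leading term of (1), with a loss of order $n^{d-1}\log n$ (Proposition 2). Our main result is that a loss of this order is unavoidable (Proposition 3). For $d=2$ the constants agree as well, and
$$N(n,3,2)=\tfrac92n^2-3n\log_2 n+O(n).$$
The proof finds a binary tree inside every nearly extremal family, and the logarithm is the depth of that tree. The effect resembles the $n\log_2 n$ bound for covering a complete graph by complete bipartite graphs [7], although we do not use that bound.

For $d\ge3$ our two constants differ by a factor of $d-1$, which leaves the following question.

**Problem 1** *Is it true for every fixed $d\ge3$ that*
$$3^d\binom nd-N(n,3,d)=\Big(\frac{3^{d-1}}{(d-2)!}+o(1)\Big)n^{d-1}\log_2 n\,?$$

In Section 4 we increase the number of values instead. We prove that $N(n,4,1)=5n-1$, whereas (1) gives $6n+1$. We also show that, for fixed $k\ge2$ and $d\ge1$, the leading term of (1) is correct if and only if $k\le3$.

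All logarithms are binary. Constants in the $O$-notation may depend on $k$ and $d$. When there are three values, we identify them with $\mathbb Z_3$.

## 2 A Lower Bound for Three Values

**Proposition 2** *For every fixed $d\ge2$,*
$$N(n,3,d)\ge3^d\binom nd-\frac{3^{d-1}}{(d-2)!}\,n^{d-1}\log n-O(n^{d-1}).$$

**Proof.** We write functions on $[m]$ as words of length $m$, and define families $\mathcal F_0(m),\mathcal F_1(m),\dots$ as follows. Let $\mathcal F_0(m)$ consist of the zero word. Let $\mathcal F_1(m)$ be the family of [4], which consists of the $3m$ words
$$\underbrace{a,\dots,a}_{i},\ \underbrace{a+1,\dots,a+1}_{m-i}\qquad(a\in\mathbb Z_3,\ 1\le i\le m).$$
On any two positions these words show only the patterns $(a,a)$ and $(a,a+1)$. The patterns are the edges of a bipartite 6-cycle, so $\mathcal F_1(m)$ has dimension at most 1.

For $d\ge2$ put $\mathcal F_d(1)=\mathcal F_1(1)$. For $d,m\ge2$ put
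$$\mathcal F_d(m)=\bigcup_{i+j=d}\mathcal F_i(m')\times\mathcal F_j(m''),\qquad m'=\lceil m/2\rceil,\quad m''=\lfloor m/2\rfloor,$$
where the product means concatenation. Since $\mathcal F_1(m)\subseteq\mathcal F_1(m')\times\mathcal F_1(m'')$, induction on $m$ shows that $\mathcal F_d(m)\subseteq\mathcal F_{d+1}(m)$ for all $d\ge 0$.

We check by induction on $m$ that $\mathcal F_d(m)$ has dimension at most $d$. We may assume $d,m\ge2$. Take $d+1$ positions with a pair at each, and suppose that $s$ of the positions are in the first part and $t$ in the second. By induction and the inclusions above, some choice from the first $s$ pairs occurs in no $\mathcal F_i(m')$ with $i<s$. Likewise, some choice from the other $t$ pairs occurs in no $\mathcal F_j(m'')$ with $j<t$. Since $s+t>d$, the combined choice does not occur in $\mathcal F_d(m)$.

It remains to count. Let $e_0(m)=1$ and $e_d(m)=|\mathcal F_d(m)|-|\mathcal F_{d-1}(m)|$, so that $e_1(m)=3m-1$. For $d,m\ge2$ we have $|\mathcal F_d(m)|=\sum_{i+j\le d}e_i(m')e_j(m'')$. Consequently
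$$e_2(m)=e_2(m')+e_2(m'')+9m'm''-3m,\qquad e_d(m)=\sum_{i+j=d}e_i(m')e_j(m'')\quad(d\ge3).$$
The first recurrence gives $e_2(m)=9\binom m2-3\Lambda(m)$, where $\Lambda(1)=0$ and $\Lambda(m)=\Lambda(m')+\Lambda(m'')+m$. This is the sum of the depths of the leaves of a balanced binary tree with $m$ leaves, so $\Lambda(m)=m\log m+O(m)$.

Let $E_d(m)$ be the coefficient of $u^d$ in the power series $\exp(3mu)\,(1-3u^2m\log m)$, and put $r_d=e_d-E_d$. We have $r_0=0$, and we have shown $r_d(m)=O(m^{d-1})$ for $d=1,2$. We prove the same estimate for $d\ge3$ by induction on $d$.

Multiplying the series for $m'$ and $m''$, and using $m'\log m'+m''\log m''=m\log m+O(m)$, we get
$$\sum_{i+j=d}E_i(m')E_j(m'')=E_d(m)+O(m^{d-1}).$$
The second recurrence therefore gives $|r_d(m)|\le|r_d(m')|+|r_d(m'')|+O(m^{d-1})$. As $(m')^{d-1}+(m'')^{d-1}\le\frac59m^{d-1}$, it follows that $r_d(m)=O(m^{d-1})$. Hence
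$$|\mathcal F_d(n)|\ge e_d(n)=\frac{(3n)^d}{d!}-\frac{(3n)^{d-1}\log n}{(d-2)!}+O(n^{d-1}),$$
which proves the proposition. $\square$

## 3 An Upper Bound for Three Values

**Proposition 3** *For every fixed $d\ge2$,*
$$N(n,3,d)\le3^d\binom nd-\frac{3^{d-1}}{(d-1)!}\,n^{d-1}\log n+O(n^{d-1}).$$

We begin with some facts valid for every $k\ge3$, and put $K=\binom k2$. Let $\mathcal F$ be a family on $X$. Write $\mathcal F|_Y$ for the family of restrictions of its members to $Y\subseteq X$. For $x\in X$ and a pair $p$, the *link* $\mathcal F_{x,p}$ consists of the functions on $X\setminus\{x\}$ whose two extensions by the values in $p$ both belong to $\mathcal F$.

If $\mathcal F$ has dimension at most $d\ge1$, its links have dimension at most $d-1$. A function with $s$ extensions lies in $\binom s2\ge s-1$ links at $x$. This gives the inductive step of [6] and [4]:
$$|\mathcal F|-\big|\mathcal F|_{X\setminus\{x\}}\big|\le\sum_p|\mathcal F_{x,p}|,\tag{2}$$
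and hence
$$N(n,k,d)\le N(n-1,k,d)+K\,N(n-1,k,d-1).\tag{3}$$

Now let $\mathcal G$ be a family on $X$ of dimension at most 1. Each of its links has at most one member. Call a point $y$ *full* if all $K$ links $\mathcal G_{y,q}$ are nonempty, and in that case denote their members by $g_{y,q}$. Call $\mathcal G$ *full* if all its points are. Restrictions of a full family are full.

By (2), deleting a point loses at most $K$ members, and at most $K-1$ if the point is not full. Delete points one at a time, each of them not full in the current restriction, for as long as possible. The set $D$ of deleted points has the following property:
$$\mathcal G|_{X\setminus D}\text{ is full, and }\ |\mathcal G|\le\big|\mathcal G|_Y\big|+K|X\setminus Y|-|D|\ \text{ for all }Y\subseteq X\setminus D.\tag{4}$$

For distinct points $y,z$, let $\mathcal G(y,z)$ be the bipartite graph on two copies of the set of values with edges $(g(y),g(z))$, $g\in\mathcal G$. It contains no $K_{2,2}$. If $\mathcal G$ is full, then any two vertices on the same side have exactly one common neighbor, and the common neighbor of a pair $q$ at $y$ is $g_{y,q}(z)$.

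A *double star* is the graph formed by all edges that meet one of two given vertices on opposite sides. In a full family, we say that $y$ and $z$ are *joined* if $\mathcal G(y,z)$ is not a double star.

**Lemma 4** *Let $k\ge3$, and let $\mathcal G$ be a full family of dimension at most 1 on $m$ points.*

(a) *The map $q\mapsto g_{y,q}(z)$ is constant if $y,z$ are not joined, and takes all $k$ values if they are joined.*

(b) *Being equal or joined is an equivalence relation. We call its classes* components, *and write $c(\mathcal G)$ for their number.*

(c) $|\mathcal G|\le1+Km-c(\mathcal G)$.

**Proof.** (a) For a double star the map is constant. Conversely, suppose that it is constant, with value $v$. Then $v$ is adjacent to all values at $y$, so each of the other values at $z$ has at most one neighbor. There are at least two of these other values, and any two of them have a common neighbor. So they all have the same neighbor, and the graph is a double star.

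If the map is not constant, the neighborhoods of the values that it takes are proper subsets of $[k]$ covering each pair exactly once. The theorem of de Bruijn and Erdős [1] states that such a system has at least $k$ sets.

(b) Let $x,y,z$ be distinct, with $y$ joined to both $x$ and $z$, and suppose that $x,z$ are not joined. The functions $g_{x,q}$ take all values at $y$ and a single value $v$ at $z$. Then $v$ is adjacent to all values at $y$ in $\mathcal G(y,z)$. Thus $q\mapsto g_{y,q}(z)$ is constant, contrary to (a).

(c) Let $S$ contain one point of each component. For $y\in S$ the $K$ functions $g_{y,q}$ agree on $S\setminus\{y\}$. So deleting $y$ from a restriction to a subset of $S$ loses exactly $k-1\le K-1$ members, and $\big|\mathcal G|_S\big|\le1+(K-1)|S|$. Every further point adds at most $K$ members. $\square$

For the rest of this section $k=3$. If $y,z$ are joined, then $\mathcal G(y,z)$ is a 6-cycle by Lemma 4(a). Its non-edges form a *matching* $\{(b,\pi(b)):b\in\mathbb Z_3\}$ for a permutation $\pi$, and $g_{y,q}(z)=\pi(b)$ where $b$ is the value outside $q$. If $y,z$ are not joined, the non-edges form a *square*, that is, a product of two pairs. In both cases no edge can be added without creating a $K_{2,2}$.

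Call a family $\mathcal F$ of dimension at most 2 *complete* if all its links are full. For distinct points $x,y,z$ of a complete family, let $j(x;y,z)$ be the number of pairs $p$ such that $y,z$ are joined in $\mathcal F_{x,p}$. If this number is 3, we call $x$ an *apex* of $\{x,y,z\}$.

A *half-cube* is a set of the form
$$\{f\in\mathbb Z_3^3:(f_1-h_1)(f_2-h_2)(f_3-h_3)=s\},\qquad h\in\mathbb Z_3^3,\ s=\pm1 .$$
Equivalently, it is one of the two parity classes of a product of three pairs. So permuting the values in any coordinate takes half-cubes to half-cubes.

**Lemma 5** *Let $\mathcal F$ be complete, let $x,y,z$ be distinct points, and let $\mathcal T=\mathcal F|_{\{x,y,z\}}$.*

(a) $j(x;y,z)\ne1$.

(b) *If $x$ is an apex, then $j(y;x,z)=j(z;x,y)=0$, and there are a value $h$ and a permutation $\pi$ such that*
$$\mathcal T=\{f: f(x)=h\ \text{ or }\ f(z)\ne\pi(f(y))\}.$$

(c) *If $\{x,y,z\}$ has no apex, then $\mathcal T$ is disjoint from some half-cube.*

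**Proof.** The link $\mathcal T_{x,p}$ is a $K_{2,2}$-free graph containing $\mathcal F_{x,p}(y,z)$, so the two are equal. The same holds at $y$ and at $z$. Put $M_a=\{(b,c):(a,b,c)\notin\mathcal T\}$. The complements of the three links at $x$ are
$$U_0=M_1\cup M_2,\qquad U_1=M_0\cup M_2,\qquad U_2=M_0\cup M_1 .$$
Each is a matching or a square, and each is contained in the union of the other two. Exactly $j(x;y,z)$ of them are matchings.

(a) Suppose that two of these sets are squares and the third is a matching. If the squares differ, then one of them has two cells in a row or a column outside the other, and the matching cannot contain both cells. If the squares coincide, they contain the matching, which is also impossible.

(b) Distinct matchings share at most one cell, so each $U_a$ equals one of the other two. Thus all three are the matching of a single permutation $\pi$. The set $P_b=\{a:(b,\pi(b))\in M_a\}$ meets every pair, and so has at least two elements.

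The complement of $\mathcal T_{y,\{b,b'\}}$ is $(P_b\times\{\pi(b)\})\cup(P_{b'}\times\{\pi(b')\})$. It has at least four cells, so it is a square. Therefore all $P_b$ equal one pair $\mathbb Z_3\setminus\{h\}$. This gives the stated form of $\mathcal T$ and shows that $j(y;x,z)=0$. The argument for $z$ is symmetric.

(c) First suppose that one of the three numbers $j$ equals 2, say $j(x;y,z)=2$ with $U_0$ the square. A matching contains at most two cells of a square. So $U_1\cap U_0$ and $U_2\cap U_0$ are the two diagonals of $U_0$. The first lies in $U_1\setminus U_2\subseteq M_2$, and the second lies in $U_2\setminus U_1\subseteq M_1$. Hence $\mathcal T$ misses a parity class of $\{1,2\}\times U_0$.

Otherwise all three numbers are 0, by (a). For pairs $p,q$ there is a unique value $v$ with $p\times q\times\{v\}\subseteq\mathcal T$. It does not depend on $q$, because $\mathcal T_{x,p}$ is a double star. It does not depend on $p$, because $\mathcal T_{y,q}$ is a double star. Call it $h_z$, and define $h_x,h_y$ in the same way.

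Then $\mathcal T$ contains every triple that agrees with $(h_x,h_y,h_z)$ in some position. For $a\ne h_x$, the link $\mathcal T_{x,\{h_x,a\}}$ is therefore the double star at $h_y$ and $h_z$, and it equals the complement of $M_a$. So $\mathcal T$ misses the whole product of the pairs that avoid $h_x$, $h_y$ and $h_z$. $\square$

**Lemma 6** *Let $\mathcal F$ be complete, and let $C$ be a component of a link $\mathcal G=\mathcal F_{w,p}$.*

(a) *If $x,y\in C$ and $x$ is the apex of $\{x,y,z\}$, then $z\in C$.*

(b) *Every three points of $C$ have an apex.*

**Proof.** Note that every member of $\mathcal G$ is the restriction of a member of $\mathcal F$.

(a) Since $j(w;x,y)>0$, Lemma 5(b) shows that $z\ne w$. Let $h$ and $\pi$ be given by Lemma 5(b) for $\{x,y,z\}$. The three functions $g_{y,q}$ take three different values at $x$, so two of them have $g_{y,q}(x)\ne h$. For these two we have $g_{y,q}(z)\notin\pi(q)$, that is, $g_{y,q}(z)=\pi(b)$ with $b$ the value outside $q$. So they differ at $z$, and $y,z$ are joined in $\mathcal G$.

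(b) Let $x,y,z\in C$ be distinct, and let $\mathcal T=\mathcal F|_{\{x,y,z\}}$. Permute the values at $y$ and at $z$ so that the non-edges of both $\mathcal G(x,y)$ and $\mathcal G(x,z)$ are the cells $(a,a)$. The functions $g_{x,q}$ then show that $\mathcal T$ contains
$$(a+1,a,a)\quad\text{and}\quad(a+2,a,a)\qquad\text{for all }a .$$
They also show that every $(a,a)$ is an edge of $\mathcal G(y,z)$. The non-edges of that graph are thus the cells $(a,a+\sigma)$ for a fixed $\sigma=\pm1$. The functions $g_{y,q}$ now show that $\mathcal T$ contains $(a,a-\sigma,a+\sigma)$ for all $a$.

We have found in $\mathcal T$ three lines in the direction $(1,1,1)$, and the sum of the coordinates on them equals 1, 2 and 0, respectively. Consider the half-cube with parameters $h$ and $s$. On one of our lines the coordinates of $f-h$ sum to $-s$. A triple over $\mathbb Z_3$ with sum $-s\ne0$ has the form $(v,v,v-s)$ up to order. So this line contains an $f$ for which $f-h$ is a rearrangement of $(-s,-s,s)$, and this $f$ lies in the half-cube.

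Thus $\mathcal T$ meets every half-cube, and the claim follows from Lemma 5(c). $\square$

**Lemma 7** *Every complete family $\mathcal F$ on a set $X$ of $n\ge1$ points has a point $x$ with*
$$\sum_p c(\mathcal F_{x,p})\ge3\log n-4 .$$

**Proof.** We may assume $n\ge2$. For $x\in X$, say that two points of $X\setminus\{x\}$ are in the same *$x$-class* if they are in the same component of each of the three links at $x$. For distinct points $y,z$ this means that $x$ is the apex of $\{x,y,z\}$. We need two observations.

*First, every $x$-class is a component of at least one link at $x$.* Suppose that this fails for the class of $z$. Then in each of the three links, $z$ is joined to a point outside its class. By Lemma 5(a), such a point is joined to $z$ in exactly two links. Hence there are points $u$ and $v$ that are joined to $z$ in two different two-element sets of links. By Lemma 4(b), $u$ and $v$ are joined in exactly one link, contrary to Lemma 5(a).

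*Second, let $C$ be a nonempty set in which every three points have an apex. Then there are $x\in C$ and $S\subseteq C\setminus\{x\}$ with $|S|\ge\log|C|$ such that $j(x;y,z)=0$ for all distinct $y,z\in S$.* We use induction on $|C|$, the case $|C|=1$ being trivial. Among all intersections of $C$ with a $w$-class, where $w\in C$, let $L$ be a largest one, and fix the corresponding $w$.

Let $x\in L$ and $z\in C\setminus(L\cup\{w\})$. The apex of $\{w,x,z\}$ is not $w$, as $z\notin L$. Suppose that it is $z$. Then $w$ and $x$ share a component in each link at $z$. For every $y\in L\setminus\{x\}$ the point $w$ is the apex of $\{w,x,y\}$, so Lemma 6(a) puts $y$ in the same components. Thus $L\cup\{w\}$ lies in one $z$-class, contrary to the choice of $L$.

So the apex is $x$. It follows that $C\setminus L$ lies in a single $x$-class, and therefore $|C\setminus L|\le|L|$. Apply the induction hypothesis to $L$, obtaining $x\in L$ and a set $S'$. For $y\in S'$ the apex of $\{w,x,y\}$ is $w$, so $j(x;w,y)=0$ by Lemma 5(b). The set $S=S'\cup\{w\}$ has at least $\log|L|+1\ge\log|C|$ points, as required.

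Now let $C$ be a largest component among all components of all links of $\mathcal F$, and put $\mu=|C|$. By Lemma 6(b) the second observation applies to $C$. Let $x$ and $S$ be given by it. Each of the three links at $x$ has at least $\log\mu$ components that meet $S$.

By Lemma 6(a), an $x$-class that meets $C$ is contained in $C$. So $X\setminus C$ is a union of $x$-classes, each of size at most $\mu$. By the first observation, each of them is a component of some link at $x$, and it is disjoint from $S$. With $t=n/\mu$ we obtain
$$\sum_p c(\mathcal F_{x,p})\ge3\log\mu+\frac{n-\mu}{\mu}=3\log n+(t-3\log t)-1 .$$
Since $t-3\log t\ge-3$ for all $t>0$, the lemma follows. $\square$

**Proof of Proposition 3.** Let $\mathcal F$ have dimension at most 2 on a set $X$ of $n\ge1$ points. We first find a large subset on which it is complete.

For each link $\mathcal F_{x,p}$ choose a set $D_{x,p}\subseteq X\setminus\{x\}$ as in (4), and put $r(x)=\sum_p|D_{x,p}|$. Since $\sum_{i\ge0}\frac1{(i+1)(i+2)}=1$, there is an $i\ge0$ such that at least $\frac n{(i+1)(i+2)}$ points have $r(x)=i$. Form a graph on these points by connecting each $x$ to those of them that lie in $\bigcup_pD_{x,p}$. Its average degree is at most $2i$, so by Turán's theorem it has an independent set $Y$ with
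$$|Y|\ge\frac n{(i+1)(i+2)(2i+1)} .$$

Put $\mathcal H=\mathcal F|_Y$. For $x\in Y$, the restriction of $\mathcal F_{x,p}$ to $Y\setminus\{x\}$ is full by (4), and it is contained in $\mathcal H_{x,p}$. Hence $\mathcal H$ is complete. By (4) and Lemma 4(c), every $x\in Y$ satisfies
$$|\mathcal F_{x,p}|\le|\mathcal H_{x,p}|+3(n-|Y|)-|D_{x,p}|\le3n-2-c(\mathcal H_{x,p})-|D_{x,p}| .$$
For the point $x$ that Lemma 7 provides for $\mathcal H$, this gives
$$\sum_p|\mathcal F_{x,p}|\le9n-2-3\log|Y|-i\le9n-3\log n+B,$$
where $B=\max_{i\ge0}\big(3\log((i+1)(i+2)(2i+1))-i\big)$ is an absolute constant. By (2),
$$N(n,3,2)\le N(n-1,3,2)+9n-3\log n+B .$$
Summing over $n$ gives $N(n,3,2)\le\frac92n^2-3n\log n+O(n)$, which is the case $d=2$.

For $d\ge3$ put $\delta_d(n)=3^d\binom nd-N(n,3,d)$. By (3) we have $\delta_d(n)\ge\delta_d(n-1)+3\delta_{d-1}(n-1)$. Induction on $d$ yields
$$\delta_d(n)\ge\frac{3^{d-1}}{(d-2)!}\sum_{m=1}^{n-1}m^{d-2}\log m-O(n^{d-1})=\frac{3^{d-1}}{(d-1)!}\,n^{d-1}\log n-O(n^{d-1}).\qquad\square$$

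The families of Section 2 are not always exactly extremal. For instance, $\mathcal F_2(3)$ has 21 members, while removing $(0,0,0)$ and the four solutions of $f_1f_2f_3=1$ from $\mathbb Z_3^3$ leaves a family of dimension 2 with 22 members. That family is complete and has no apex. By Lemma 6(b), such a triple cannot occur inside a component.

## 4 Four or More Values

**Proposition 8** *For every $n\ge1$ we have $N(n,4,1)=5n-1$.*

**Proof.** For the lower bound take the four constant words, together with all nonconstant words $a,\dots,a,b,\dots,b$ in which $(a,b)$ is one of
$$(1,2),\quad(2,3),\quad(3,1),\quad(4,2),\quad(3,4).$$
There are $4+5(n-1)$ words. On any two positions, the values $1,2,3,4$ at the earlier position have the neighborhoods $\{1,2\}$, $\{2,3\}$, $\{1,3,4\}$ and $\{2,4\}$. No two of these share a pair, so the dimension is at most 1.

The upper bound is clear for $n=1$. For $n\ge2$ it suffices to find, in any family $\mathcal G$ of dimension at most 1, a point whose deletion loses at most 5 members. Suppose that there is none. Then equality holds in (2) at every point, with right-hand side 6. So $\mathcal G$ is full, and for each $x$ the six functions $g_{x,q}$ are distinct.

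Consider two joined points $x$ and $y$. The neighborhoods of the four values at $y$ are proper subsets of $[4]$ that cover each pair exactly once. So they are one triple and the three pairs through the remaining value. We call this remaining value the *pivot* of $\mathcal G(x,y)$. In particular, *no edge of $\mathcal G(x,y)$ has both ends of degree at least 3*, because each element of the triple lies in just two of the four sets.

Fix $x$. Since the functions $g_{x,q}$ are distinct, some $y$ is joined to $x$. Let $a$ be the pivot of $\mathcal G(x,y)$. The three functions $g_{x,q}$ with $a\notin q$ agree at $y$, so they fail to agree at some other point $z$. Then $z$ is joined to $x$, and the pivot $b$ of $\mathcal G(x,z)$ differs from $a$.

Let $r,s$ be the other two values. The functions $g_{x,q}$ for $q=\{r,s\},\{b,r\},\{b,s\}$ agree at $y$ and are pairwise different at $z$. Those for $q=\{r,s\},\{a,r\},\{a,s\}$ agree at $z$ and are pairwise different at $y$. Hence the edge of $\mathcal G(y,z)$ given by $g_{x,\{r,s\}}$ has both ends of degree at least 3. But $y$ and $z$ are joined by Lemma 4(b), a contradiction. $\square$

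**Proposition 9** *For every $k\ge4$ there is an $\varepsilon>0$ such that, for every fixed $d\ge1$,*
$$N(n,k,d)\le(1-\varepsilon)\binom k2^d\binom nd+O(n^{d-1}).$$

**Proof.** By Ramsey's theorem there is an $R$ such that every coloring of the edges of the complete graph on $R$ vertices with $2^{k^2}$ colors has a monochromatic triangle. We claim that every component of a full family $\mathcal G$ of dimension at most 1 has fewer than $R$ points.

Suppose not, and order the points of a component of size at least $R$. Then there are $x<y<z$ in it such that $\mathcal G(x,y)$, $\mathcal G(x,z)$ and $\mathcal G(y,z)$ are the same set $\Gamma\subseteq[k]^2$. Each function $g_{x,q}$ has equal values at $y$ and $z$, namely the common neighbor of $q$ in $\Gamma$. By Lemma 4(a) all $k$ values occur in this way, so $(a,a)\in\Gamma$ for all $a$. As $\Gamma$ has no $K_{2,2}$, it follows that
$$(u,a),\,(a,v),\,(u,v)\in\Gamma\quad\text{implies}\quad a\in\{u,v\}.\tag{5}$$

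For a pair $q$ put $u=g_{y,q}(x)$ and $v=g_{y,q}(z)$. The hypothesis of (5) holds for both $a\in q$, so $q=\{u,v\}$ and $(u,v)\in\Gamma$. Thus $\Gamma$ contains a tournament on $[k]$. A tournament on at least four vertices contains a transitive triangle, which contradicts (5). This proves the claim.

Now let $\mathcal G$ be any family of dimension at most 1 on an $n$-point set $X$, and take $D$ as in (4). The full family $\mathcal G|_{X\setminus D}$ has at least $(n-|D|)/R$ components. By (4) and Lemma 4(c),
$$|\mathcal G|\le1+Kn-|D|-\frac{n-|D|}R\le1+\Big(K-\frac1R\Big)n .$$
This is the case $d=1$, with $\varepsilon=1/(KR)$. The general case follows from (3) by induction on $d$. $\square$
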